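# The Number of Processing Units Needed to Reach the Critical Path of the Tiled Cholesky Factorization under the Owner-Computes Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed implementations of the tiled Cholesky factorization usually follow the owner-computes rule: all the tasks that write a tile run on the same processing unit. We ask how much parallelism this rule sacrifices, for a $t\times t$ tile matrix in the homogeneous model without communication costs. With flop-based weights, we prove that $\alpha_*t^2+O(t)$ units are necessary and sufficient for an owner-computes schedule to finish in the critical path time $9t-10$, where
$$\alpha_*=\tfrac12\left(\tfrac12+\sin\left(\tfrac13\arcsin\tfrac13\right)\right)^2=0.187907\ldots$$
Dropping the rule saves only $O(t)$ units. For comparison, the unrestricted schedule of Quach and Langou uses $0.25t^2$ units. With the same weights and $\varepsilon t^2\le p\le t^2/7$ units, for fixed $\varepsilon>0$, the optimal owner-computes makespan is $t^3/p+6\sqrt{2p}+O(1)$. For larger $p$ and large $t$, the rule costs at most 1% in time. These results depend on the weights. If the weight of a GEMM is raised from 6 to an integer $g\ge9$, owner-computes schedules need $\frac{g-3}{2(g+3)}t^2+O(t)$ units to reach the critical path, and dropping the rule saves a constant fraction of them.

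## I. Introduction

The tiled Cholesky factorization updates each tile many times. On a distributed machine, a tile normally stays on one processing unit, its *owner*, which performs all these updates. Theoretical studies of the makespan instead let any task run anywhere. In this paper, we ask whether that freedom is needed to reach the critical path with the fewest units.

There is good reason to expect that it is. At that scale, a unit owns fewer than three tiles on average, and a single tile can occupy its owner for two thirds of the execution. Load balancing becomes a bin packing problem with large items and deadlines, and such problems usually waste a constant fraction of the space. We show that for flop-based weights the packing is asymptotically perfect, and that for moderately heavier GEMMs the rule does cost a constant fraction.

The closest work is that of Quach and Langou [1], whose model we use. By analyzing the ALAP (As Late As Possible) schedule, they show that $0.25t^2+O(t)$ units suffice to reach the critical path, and that the makespan on $p$ units is at least $t^3/p+6\sqrt{2p}$ up to lower order terms. They deduce that $0.185t^2$ units are necessary; the exact constant given by their bound is $\alpha_*$. Bouwmeester [2] had raised the question of the minimum number of units, and Beaumont et al. [3] extend the analysis to other weights. These works do not impose owners. We know of no published schedule proved to reach the critical path with a constant below $0.25$, with or without the rule.

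Fixed assignments have been studied from other angles. O'Leary and Stewart [4] obtain the optimal order of speedup. Gustavson et al. [5] and Beaumont et al. [6] work with block-cyclic distributions and their variants. Agullo et al. [7] compare static and dynamic strategies on heterogeneous platforms. Minimizing processors at minimum time is also a classical goal for systolic arrays [8].

We borrow three tools. Perfect packings of a distribution come from the probabilistic analysis of bin packing [9]. Rounding a fractional packing with few patterns goes back to Gilmore and Gomory [10]. Our main external tool is a coupling theorem of Wang and Wang [11].

Section III turns continuous packings into schedules, and Section IV gives the lower bounds. Section V builds the packing that reaches the critical path. Section VI treats fewer units, and Section VII heavier GEMMs.

## II. Context, Definitions, Assumptions

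The tasks are listed in Table I. Flop-based weights correspond to $g=6$. We allow any fixed integer $g\ge6$ and set $\lambda=g+3$.

*Table I. Tasks, with indices in $\{1,\dots,t\}$.*

| Task | Kernel | Tile written | Weight | Also waits for |
|---|---|---|---|---|
| $C_j$ | POTRF | $(j,j)$ | 1 | |
| $S_{j,k}$, $k<j$ | SYRK | $(j,j)$ | 3 | $T_{j,k}$ |
| $T_{i,j}$, $j<i$ | TRSM | $(i,j)$ | 3 | $C_j$ |
| $G_{i,j,k}$, $k<j<i$ | GEMM | $(i,j)$ | $g$ | $T_{i,k}$, $T_{j,k}$ |

The tasks of a tile form a chain: first the updates by increasing $k$, then the POTRF or TRSM. Units are identical, tasks are not preempted, and communication is free.

The critical path is $CP=\lambda(t-2)+8$. Following paths that alternate TRSMs and GEMMs, we see that $T_{i,j}$ cannot end before time $4+\lambda(j-1)$, and that it is followed by a path of weight $\lambda(t-1-j)+4$. Every TRSM is therefore critical. For $g=6$, we have $CP=9t-10$ and the total work is $t^3$.

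Let $T(t,p)$ be the optimal makespan on $p$ units, and $P(t)$ the least $p$ with $T(t,p)=CP$. Let $T_{\rm own}$ and $P_{\rm own}$ be the same quantities for owner-computes schedules, where the choice of owners is free.

We will use the following result.

**Theorem (Wang and Wang [11, Theorem 3.2]).** *Consider probability laws with nonincreasing densities on intervals $[0,\ell_1],\dots,[0,\ell_n]$. If the sum of their means is at least $\max_i\ell_i$, they have a coupling with constant sum.*

The other half of the mean condition in [11] is automatic, since each mean is at most half the length of its support. Atoms at $0$ are also allowed: spread them over a short interval and take a weak limit.

Call three finite measures, in variables $y,v,s$, *balanced* if they have equal masses and the first moments of $y$ and $v$ add up to that of $s$.

**Claim 1.** *Consider a balanced triple on intervals $[y_0,y_1]$, $[v_0,v_1]$, $[s_0,s_1]$ of length at most $\ell$. In each of the following cases, it consists of the marginals of a measure on the plane $y+v=s$.*

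*(a) The densities of $y$ and $v$ are nonincreasing, possibly with an atom at $v_0$, that of $s$ is nondecreasing, and $s_1-y_0-v_0\ge\ell$.*

*(b) The densities of $y$ and $v$ are nondecreasing, that of $s$ is nonincreasing, and $y_1+v_1-s_0\ge\ell$.*

*Proof.* Apply the theorem to $(y-y_0,\,v-v_0,\,s_1-s)$ in case (a), and to $(y_1-y,\,v_1-v,\,s-s_0)$ in case (b). ∎

## III. From Continuous Packings to Schedules

After scaling column $j$ to $x=j/t$, the tiles have density $1-x$ on $[0,1]$. To use $\alpha t^2$ units, we cut this interval into layers of mass $\alpha$ and give each unit one tile from each layer. For $0<\alpha\le1/2$, set
$$\delta=\sqrt{2\alpha},\qquad b_r=(1-\delta\sqrt r)^+,\qquad I_r=[b_r,b_{r-1}].$$

A *plan* for $\alpha$ consists of two objects.

- A random vector $(x_1,\dots,x_n)$, with $n\ge\delta^{-2}$, in which $x_r$ has density $(1-x)/\alpha$ on $I_r$ and any remaining mass at $0$. Equivalently, $x_r$ has the law of $(1-\delta\sqrt{r-1+U})^+$ with $U$ uniform on $[0,1]$.
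- A Lipschitz function $f$ on $[0,1]$ with $f(0)=0$ and $\lambda\le f'\le\Lambda$ for some $\Lambda$.

The vector lists the columns of a random unit, and $f(x)$ is the scaled time at which column $x$ is finished. We require that, almost surely,
$$g\sum_{s\ge r}(x_s-a)^+\le f(x_r)-f(a)\qquad(1\le r\le n,\ 0\le a\le x_r).\tag{1}$$

If $\Lambda\le2g$, it is enough to check the case $a=0$:
$$g\sum_{s\ge r}x_s\le f(x_r).\tag{2}$$
Indeed, put $x_{n+1}=0$. For $a<x_{r+1}$, the left side of (1) decreases at rate at least $2g$. For $a\ge x_{r+1}$, (1) follows from $f'\ge g$.

**Claim 2.** *A plan yields an owner-computes schedule with at most $\alpha t^2+Ct$ units, at most $n$ tiles per unit, and makespan at most $tf(1)-2\lambda+8$. The constant $C$ depends only on $n$, $\Lambda$ and $g$. In particular, the makespan is $CP$ if $f(a)=\lambda a$.*

*Proof.* Let $\tau_j=tf(j/t)+4-\lambda$, so that $\tau_1\ge4$ and $\tau_{j+1}-\tau_j\ge\lambda$. Give each diagonal tile its own unit. Run $C_1$ in $[0,1]$, $T_{i,j}$ in $[\tau_j-3,\tau_j]$, $S_{j,k}$ in $[\tau_k,\tau_k+3]$, and $C_j$ right after $S_{j,j-1}$. The makespan is $\tau_{t-1}+4\le tf(1)-2\lambda+8$. It remains to choose owners and to run each $G_{i,j,k}$ within $[\tau_k,\tau_j-3]$.

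*Patterns.* Fix an integer $H$ with $gH\ge\Lambda+n\lambda+g$. Given a vector satisfying (1), put $j_r=\lceil tx_r\rceil-H^r$. These integers are strictly decreasing and smaller than $t$. The positive ones form a *pattern*. We show that one unit can own a tile in each column of a pattern.

Its TRSMs do not overlap. Fill the gap before each of them with slots of length $g$, working backwards from that TRSM. We must match the GEMMs to slots, and the slots allowed for a GEMM are consecutive. By Hall's theorem, it suffices that $[\tau_k,\tau_{j_r}]$ contain at least $\sum_{s\ge r}(j_s-k)^+$ slots whenever $1\le k<j_r$.

If only the term $s=r$ is nonzero, the number of slots is at least $\lfloor(\lambda(j_r-k)-3)/g\rfloor\ge j_r-k$.

Otherwise $k<j_{r+1}$. Cut the interval into at most $n$ pieces, each ending with a TRSM. A piece of length $L$ holds at least $(L-\lambda)/g$ slots. By (1) with $a=k/t$,
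$$\begin{aligned}\tau_{j_r}-\tau_k&\ge g\sum_{s\ge r}(tx_s-k)^+-\Lambda H^r\\&\ge g\sum_{s\ge r}(j_s-k)^++g(H^{r+1}-1)-\Lambda H^r\\&\ge g\sum_{s\ge r}(j_s-k)^++n\lambda .\end{aligned}$$
So the matching exists. The GEMMs of a tile have increasing release times and a common deadline, so we can reorder them by increasing $k$ within their slots.

*Counting.* Give each pattern a weight equal to $\alpha t^2$ times its probability. For all but at most $nH^n$ columns $j$, the interval $[j/t,(j+H^n)/t]$ lies in one layer $I_r$. The patterns containing such a column have total weight at least
$$\alpha t^2\Pr(j_r=j)\ge t-j-H^n.$$
By Carathéodory's theorem, the total weight and these $t-1$ column totals can be reproduced with at most $t$ patterns. Rounding their weights up gives at most $\alpha t^2+t$ units.

Column $j$ has $t-j$ off-diagonal tiles, so these units accommodate all but $(n+1)H^nt$ off-diagonal tiles. Each remaining tile gets its own unit, which is covered by the first case above. ∎

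For $g=6$, one identity guides the choice of a plan. Since $\sum_r\mathbb Ex_r=1/(6\alpha)$ and $\mathbb Ex_1=1-2\delta/3$,
$$6\,\mathbb E\Big(x_2+\dots+x_n-\frac{x_1}2\Big)=B(\alpha)-9,\qquad\text{where } B(\alpha)=\frac1\alpha+6\sqrt{2\alpha}.\tag{3}$$
The right side vanishes when $6\delta^3-9\delta^2+2=0$. The root in $(0,1)$ is $\delta_*=\frac12+\sin(\frac13\arcsin\frac13)\approx0.6130369$, and $\alpha_*=\delta_*^2/2$.

## IV. Lower Bounds

The first bound is the ALAP bound of [1]. We include a short proof of the form we need.

**Claim 3.** *Let $g=6$. Then $P(t)\ge\alpha_*t^2-O(t)$, and for $p\le\alpha_*t^2$,*
$$T(t,p)\ge t^3/p+6\sqrt{2p}-O(t^2/p).$$

*Proof.* Consider the last $K\le9t-10$ time units of a schedule of makespan $T$. The $d$ off-diagonal tiles of column $t-d$ are finished by time $T-9d+5$. Each of them thus receives at most $(K-9d+5)^+$ work in this period. The diagonal tiles carry $O(t^2)$ work in total. Summing over $d$ gives
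$$t^3\le p(T-K)+K^3/486+O(t^2).$$
Taking $K=9\sqrt{2p}$ gives the second statement. For the first, take $T=9t-10$ and $K=9\delta_*t$, and use $1-\frac32\delta_*^3=9(1-\delta_*)\alpha_*$. ∎

The second bound uses the owners. Let $\kappa=3/g$.

**Claim 4.** *In an owner-computes schedule of makespan $CP$, two off-diagonal tiles in columns $j'\le j$ can share a unit only if $j'-1<\kappa(j-1)$. Consequently,*
$$P_{\rm own}(t)\ge\frac{1-\kappa}{2(1+\kappa)}\,t^2-O(t).$$

*Proof.* All TRSMs are critical, so both tiles are finished by time $4+\lambda(j-1)$. Hence $g(j-1)+g(j'-1)+6\le4+\lambda(j-1)$, which gives the first statement. It follows that the off-diagonal tiles with $\frac{\kappa t}{1+\kappa}\le j-1\le\frac t{1+\kappa}$ have distinct owners. Counting them gives the bound. ∎

For example, suppose that a two-dimensional block-cyclic distribution reaches $CP$ with $g=6$. Applying Claim 4 to column 1 and to row $t$ shows that its grid has at least $t-1$ rows and more than $(t-2)/2$ columns. At least $\frac38t^2-O(t)$ units then own a tile, about twice the optimum found below.

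## V. Reaching the Critical Path

Let $g=6$, $\alpha=\alpha_*$, $n=3$ and $f(a)=9a$. By (2) and (3), we need a coupling with
$$x_2+x_3=x_1/2,\qquad x_3\le x_2/2.\tag{4}$$

We first rescale. Put
$$m=\frac6{1-\sqrt2\,\delta_*}\approx45.100926,\qquad b=m(1-\delta_*)\approx17.452396,$$
and $y=mx_2$, $v=mx_3$, $s=mx_1/2$. Multiply all probabilities by $\alpha_*m^2$. The three marginals become:

- for $y$, the density $m-y$ on $[6,b]$;
- for $v$, the density $m-v$ on $[0,6]$, together with an atom at $0$;
- for $s$, the density $2m-4s$ on $[b/2,m/2]$.

This triple is balanced by (3). We split it into the six balanced pieces of Table II and realize each on the plane $y+v=s$. The ranges guarantee $v\le y/2$, and they satisfy the length conditions of Claim 1. All constants below are defined exactly. Their rounded values serve only to check strict inequalities.

*Table II. The six pieces.*

| Piece | $y$ | $v$ | $s$ | Realized by |
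|---|---|---|---|---|
| 1 | $[12,b]$ | $[0,6]$ | $[b,m/2]$ | Claim 1(b) |
| 2 | $2v$ | $[3,6]$ | $3v$ | a segment |
| 3 | $[10,b]$ | $0$ | $y$ | a segment |
| 4 | $[6,10]$ | $[0,3]$ | $[b/2,12]$ | Claim 1(b) |
| 5 | $[6,12]$ | $[0,3]$ | $[b/2,12]$ | Claim 1(a) |
| 6 | $[6,12]$ | $[0,3]$ | $[b/2,15]$ | Claim 1(b) |

**Piece 1.** Give $s$ the decreasing density $2m-4s-(18-s)^+/9$ on $[b,m/2]$. Its mass is $51.9639$ and its first moment is $995.2253$.

Give $y$ the density $\varphi(y)=\xi+(y-15)^+$ on $[12,b]$, with $\xi$ chosen to match the mass. Then $\xi\approx8.97895$, and the first moment is $770.9707$.

Put $\psi_5=130-2m-3\xi\approx12.8613$, and give $v$ the density
$$\psi(v)=\begin{cases}\psi_0&0\le v<3,\\ \psi_5-\theta(5-v)&3\le v<5,\\ \psi_5+17(v-5)&5\le v<b/3,\\ m-6&b/3\le v\le6,\end{cases}$$
where $\psi_0$ and $\theta$ are chosen to balance the piece. On $[5,6]$, $\psi$ has mass $23.3311$ and first moment $130.5340$. The two balance equations are therefore
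$$3\psi_0-2\theta\approx2.9103,\qquad\tfrac92\psi_0-\tfrac{22}3\theta\approx-9.1698,$$
so $\psi_0\approx3.0524$ and $\theta\approx3.1235$. The function $\psi$ jumps from $3.05$ to $6.61$ at $3$, and from $26.76$ to $39.10$ at $b/3$. It is positive and nondecreasing, so Claim 1(b) applies.

**Piece 2.** On the segment $(2v,v,3v)$, $3\le v\le6$, put the density $u(v)=m-v-\psi(v)\ge0$ with respect to $v$. This exhausts the values $v\ge3$. It also exhausts $s\ge b$, because $u(s/3)/3=(18-s)/9$ on $[b,18]$.

The density left for $y$ on $[6,12]$ is $q(y)=m-y-u(y/2)/2$. On $[6,10]$ it increases from $21.358$ to $21.481$, with slope $(\theta-3)/4$. It then has slope $7/2$ up to $2b/3$, where it jumps from $27.203$ to $33.375$. After that it has slope $-3/4$.

**Piece 3.** Let $\eta=q(10)-3\approx18.4811$. On the segment $(y,0,y)$ put the density
$$h(y)=\begin{cases}q(y)-\eta&10\le y<12,\\ m-y-\varphi(y)&12\le y\le b,\end{cases}$$
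which is positive. The following balanced triple remains.

- For $y$: the density $q$ on $[6,10]$ and $\eta$ on $[10,12]$, of total mass $122.6397$.
- For $v$: the density $m-\psi_0-v$ on $[0,3]$, of mass $121.6455$, and an atom at $0$. By equality of masses, the atom has mass $\omega\approx0.9942>0$.
- For $s$: the density $2m-4s-u(s/3)/3-h(s)$ on $[b/2,b]$, with $u$ and $h$ extended by zero.

On $[15,b]$, the choice of $\psi_5$ gives $u(s/3)/3=m-2s-15+\xi$, while $h(s)=m-2s+15-\xi$. The density of $s$ thus vanishes there. Table III describes it on $[b/2,15]$.

*Table III. The density of $s$ after three pieces.*

| Interval | Slope | Drop at the right end |
|---|---|---|
| $[b/2,9]$ | $-4$ | $u(3)/3\approx11.83$ |
| $[9,10]$ | $-4+(1+\theta)/9\approx-3.542$ | $3$ |
| $[10,2b/3]$ | $-7.042$ | $6.17$ |
| $[2b/3,12]$ | $-2.792$ | $\eta-\xi\approx9.502$ |
| $[12,15]$ | $-2.542$ | $0$ |

**Piece 4.** Take $y$ uniform on $[6,10]$ and $v$ uniform on $[0,3]$, each with mass $12$. Their means add up to $9.5$. Let $\zeta=(9-b/2)/2\approx0.136901$. For $s$, take the sum of three measures:

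- a decreasing triangular density of mass $9$ on $[b/2,\,57/2-b]$, with mean $9.5$;
- a uniform density of mass $3(1-\zeta)$ on $[b/2,10]$, with mean $9.5-\zeta$;
- a uniform density of mass $3\zeta$ on $[b/2,12]$, with mean $10.5-\zeta$.

This sum is nonincreasing, with mass $12$ and mean $9.5$. Claim 1(b) applies.

**Piece 5.** Let $\nu=(\frac94+\frac32\omega)/\zeta\approx27.328$. Take $y$ uniform on $[6,12]$ and $s$ uniform on $[b/2,12]$, each with mass $\nu$. For $v$, take the atom, the density $3-v$ on $[0,3]$, and a uniform density of mass $\nu-\frac92-\omega>0$ on $[0,3]$.

The first moment of $v$ is $\frac32\nu-\frac94-\frac32\omega=(\frac32-\zeta)\nu$. The piece is thus balanced, and Claim 1(a) applies.

**Piece 6.** Take everything that is left. It is balanced, since the original triple and the first five pieces are.

The density of $v$ is a constant, about $27.77$. The density of $y$ is $q(\min(y,10))-3-\nu/6$, which is positive and nondecreasing.

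For $s$, Pieces 4 and 5 changed Table III in three ways.

- They raised the slope on $[b/2,\,57/2-b]$ by $3.340<3.542$. This interval ends at $11.05<2b/3$.
- They reduced the drop at $10$ by $3(1-\zeta)/(10-b/2)\approx2.033<3$.
- They reduced the drop at $12$ by $(3\zeta+\nu)/(12-b/2)\approx8.473<9.502$.

The density of $s$ is therefore still nonincreasing. It vanishes at $15$, so it is nonnegative, and Claim 1(b) applies.

Adding the six measures gives the coupling (4). Claims 2 and 3 now give our main result.

**Theorem 1.** *With flop-based weights,*
$$\alpha_*t^2-O(t)\le P(t)\le P_{\rm own}(t)\le\alpha_*t^2+O(t).$$
*The upper bound is attained by a schedule of makespan exactly $9t-10$ in which each unit owns at most three tiles.*

## VI. Fewer Processing Units

We keep $g=6$ and write $M=1/\delta$.

**Claim 5.** *If $\alpha\le1/7$, there is a plan with $n=\lceil M^2\rceil$, $\Lambda=6n$ and $f(1)=B(\alpha)$.*

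*Proof.* We first make $x_2+\dots+x_n-x_1/2$ constant, and then choose $f$.

Write $x_1=b_1+2\delta Y$ and $x_r=b_r+\delta X_r$ for $r\ge2$, and let $w=\sqrt2-1$. The law of $Y$ is a mixture of uniform laws on $[0,L]$, where $L$ has density $8L$ on $[0,1/2]$. Its mean is $1/6$. On $[0,w]$, $X_2$ has density $2+2(w-x)$: a uniform part of mass $2w$ and a triangular part of mass $w^2$. Every $X_r$ has a nonincreasing density, possibly with an atom at $0$.

Since $M^2\ge7/2$, integration gives
$$\mathbb EX_2=\frac{2-\sqrt2}3>0.1952,\qquad\mathbb EX_3>0.1535,\qquad\mathbb EX_4>0.0342.\tag{5}$$

*Coupling $Y$ and $X_2$.* We prescribe the law of $D=Y-X_2$ in two parts.

First, take $L$ uniform on $[1/4,7/20]$ with total mass $w^2$. This is available because $10w^2<8L$ there. For each such $L$, Claim 1(a) couples $X_2$ triangular on $[0,w]$, $D$ uniform on $[L-w,w/3]$, and $Y$ uniform on $[0,L]$. We may integrate over $L$, since the triples that admit a coupling form a weakly closed convex set.

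What remains has mass $2w$. There $X_2$ is uniform, and $Y$ has a nonincreasing density with mean $(\frac16-\frac3{20}w^2)/(2w)$. Take $D$ uniform on $[w/3-\ell,\,w/3]$, where balance requires $\ell\approx0.3501$. Claim 1(b) applies because $4w/3>1/2$.

*Adding the other layers.* The variable $V=w/3-D$ has a nonincreasing density on $[0,\ell]$ and mean $1/6$. By (5), the means of $V,X_3,\dots,X_n$ add up to more than $0.354$. This exceeds $\ell$, and it exceeds $\sqrt3-\sqrt2$, which bounds the other supports. So these variables have a coupling with constant sum.

Glue the two couplings along $V$. With $\Delta=B(\alpha)-9$, identity (3) gives
$$6(x_1+\dots+x_n)=9x_1+\Delta\quad\text{almost surely}.\tag{6}$$

*Choosing $f$.* Let $N(a)=\#\{s:x_s>a\}$, which is $r-1$ or $r$ inside $I_r$. For a parameter $a_0\in[0,b_1]$, set $f'=9$ on $I_1$. On $I_r$ with $r\ge2$, set
$$f'(a)=\begin{cases}\max(9,\,6(r-1))&a<a_0,\\6r&a>a_0.\end{cases}$$
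By (6), $6\int_0^{b_1}\mathbb EN=9b_1+\Delta+\delta$. For $a_0=0$, this gives $f(b_1)>9b_1+\Delta$. For $a_0=b_1$, it gives
$$f(b_1)=9b_1+\Delta+\delta\Big(1+3w-6\sum_{r\ge2}\mathbb EX_r\Big)<9b_1+\Delta,$$
by (5). Choose $a_0$ so that $f(b_1)=9b_1+\Delta$. Then $f(x)=9x+\Delta$ on $I_1$, and $f(1)=B(\alpha)$.

For $r\ge2$, (1) follows from $f'\ge6(N-1)$. For $r=1$, consider $\Phi(a)=\int_0^a(6N-f')$. The integrand is nonnegative before $\min(a_0,x_2)$ and nonpositive after it. Also $\Phi(0)=\Phi(x_1)=0$ by (6). Hence $\Phi(a)\ge\Phi(x_1)$ on $[0,x_1]$, which is (1). ∎

Between $1/7$ and $\alpha_*$, we only have a nearly perfect packing.

**Claim 6.** *If $1/7\le\alpha\le\alpha_*$, there is a plan with $n=4$, $\Lambda=12$ and $f(1)\le1.009\,B(\alpha)$.*

*Proof.* Here $M_*\le M\le\sqrt{7/2}$, where $M_*=1/\delta_*\approx1.63122$. Let $(x_r^*)$ be the coupling (4). We can write $x_3^*=(1-\sqrt{2+U}/M_*)^+$ with $U$ uniform. Define
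$$Mx_r=M_*x_r^*+M-M_*\quad(r=1,2),$$
$$Mx_3=(M-\sqrt{2+U})^+,\qquad Mx_4=(M-\sqrt{4-U})^+.$$
These variables have the required laws.

Put $e=(M-\sqrt{6-M_*^2})^+<0.044$. We have
$$M(x_3+x_4)\le M_*x_3^*+M-M_*+e.\tag{7}$$
This is immediate for $U\le M_*^2-2$. For larger $U$, it follows because $\sqrt{2+U}+\sqrt{4-U}$ is increasing.

Let $\Delta'=(9(M-M_*)+6e)/M$ and $f(a)=\min(12a,\,9a+\Delta')$. Condition (2) reads
$$\sum_{s>r}x_s\le\min\big(x_r,\ x_r/2+\Delta'/6\big).$$
The bound $x_r/2+\Delta'/6$ follows from (4) and (7) for $r=1,2$, and from $Mx_4\le M-M_*$ for $r=3$. The bound $x_r$ holds for the following reasons.

- For $r=1$, we have $\Delta'/3\le b_1\le x_1$, because $2M+2e+1<4.83<3M_*$.
- For $r=2$, use (7) and $M_*(x_2^*-x_3^*)\ge(M_*-\sqrt2)/2>e$.
- For $r=3$, we have $x_4\le x_3$.

Finally, $MB(\alpha)=2M^3+6$ and
$$M\big(f(1)-B(\alpha)\big)\le18M-2M^3-6-9M_*+6e.$$
When $e=0$, the right side is at most $0.104$, and $MB(\alpha)>14$. When $e>0$, it increases with $M$ and is at most $0.160$, and $MB(\alpha)>18$. ∎

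Now fix $\varepsilon>0$. For $\varepsilon/2\le\alpha\le\alpha_*$, these plans have bounded $n$ and $\Lambda$, so a single constant $C$ works in Claim 2. Given $p\ge\varepsilon t^2$, use the plan for $\alpha=\min(p/t^2,\alpha_*)-C/t$. The correction $C/t$ changes $tB(\alpha)$ by $O(1)$. Comparing with Claim 3, or with $CP$ when $p\ge\alpha_*t^2$, we obtain the following.

**Theorem 2.** *Assume flop-based weights and fix $\varepsilon>0$. For $\varepsilon t^2\le p\le t^2/7$,*
$$T_{\rm own}(t,p)=\frac{t^3}p+6\sqrt{2p}+O_\varepsilon(1)=T(t,p)+O_\varepsilon(1).$$
*For all sufficiently large $t$ and all $p\ge t^2/7$, we have $T_{\rm own}(t,p)\le1.01\,T(t,p)$.*

## VII. Heavier GEMMs

Theorem 1 does not follow from the shape of the task graph alone. Let $g\ge9$, so that $\kappa\le1/3$, and put
$$\alpha_g=\frac{1-\kappa}{2(1+\kappa)}=\frac{g-3}{2(g+3)}\ge\frac14.$$

**With owners.** Take $\alpha=\alpha_g$, $n=2$, $f(a)=\lambda a$, and
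$$x_1=1-\delta\sqrt U,\qquad x_2=(1-\delta\sqrt{1+U})^+.$$
If $x_2>0$, then $\int_{x_2}^{x_1}(1-x)\,dx=\alpha_g$. On the other hand,
$$\int_{\kappa x_1}^{x_1}(1-x)\,dx=(1-\kappa)x_1-\tfrac12(1-\kappa^2)x_1^2\le\alpha_g.$$
Hence $x_2\le\kappa x_1$, which gives (2). By Claim 2, the bound of Claim 4 is attained.

**Without owners.** The number of units needed by a timetable is now its largest number of simultaneous tasks. Fix $d\in(0,1)$ and let $J=\lfloor(1-d)t\rfloor$. Time the POTRFs, TRSMs and SYRKs as in Claim 2, with $\tau_j=4+\lambda(j-1)$. Only $O(t)$ of them run at once. Start $G_{i,j,k}$ at time
$$\tau_k+\min\big\{\kappa\lambda(j-J)^++(i\bmod\lambda),\ \ 3(j-k-1)\big\}.$$
These starting times are at least $\tau_k$ and increase by at least $g$ with $k$. The last update ends at $\tau_j-3$. So the timetable is valid and has makespan $CP$.

Call a GEMM *late* if the second term attains the minimum. In that case $g(j-k)\le\lambda(j-J)^++O(1)$. Its starting time $\tau_j-3-g(j-k)$ is then at least $\lambda\min(j,J)-c$, for a constant $c$.

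From time $\lambda J-c$ on, only columns $j\ge J-O(1)$ are unfinished. At most $d^2t^2/2+O(t)$ tasks run at once.

Consider an earlier time $\lambda t\sigma$. A running late GEMM has $j=t\sigma+O(1)$, so there are $O(t)$ of them. Any other running GEMM has $\sigma\le j/t\le1-d+\sigma/\kappa$. Within a column, such GEMMs occur for at most $g$ of the $\lambda$ residues of $i$, a fraction $1/(1+\kappa)$.

These columns hold $\frac12(A^2-E^2)t^2+O(t)$ tiles, where $A=1-\sigma$ and $E=(d-\sigma/\kappa)^+$. We have $0\le A-\kappa E\le1-\kappa d$ and
$$(1-\kappa^2)(A^2-E^2)=(A-\kappa E)^2-(E-\kappa A)^2.$$
It follows that
$$P(t)\le\max\left\{\frac{d^2}2,\ \frac{(1-\kappa d)^2}{2(1+\kappa)(1-\kappa^2)}\right\}t^2+O(t).$$

The second term is smaller than $\alpha_g$ exactly when $2d>1+\kappa-\kappa^2+\kappa d^2$. At $d=\sqrt{2\alpha_g}$, the left side is at least $\sqrt2$. The right side is at most $1+\frac29+\frac16<\sqrt2$, since $\kappa\le1/3$. For a slightly smaller $d$, both terms are thus below $\alpha_g$.

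**Theorem 3.** *Let the POTRF, TRSM, SYRK and GEMM weights be $1,3,3,g$, with $g\ge9$ a fixed integer. Then*
$$P_{\rm own}(t)=\frac{g-3}{2(g+3)}\,t^2+O(t),\qquad\limsup_{t\to\infty}\frac{P(t)}{P_{\rm own}(t)}<1.$$

## VIII. Conclusion

We have determined, up to $O(t)$, how many units an owner-computes schedule needs to reach the critical path, both for flop-based weights and for integer GEMM weights $g\ge9$. In the first case the rule is asymptotically free, while block-cyclic distributions need about twice as many units. In the second, no choice of owners can match an unrestricted schedule.

Some cases are not settled here. For $t^2/7<p<\alpha_*t^2$, we bound the loss by 1% but do not prove that it vanishes. We do not treat $p=o(t^2)$, and we do not locate the GEMM weight at which the rule starts to cost. Finally, our owners are chosen for load balance alone, and we have not studied their communication volume.
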